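# A Sharp Threshold for Local Variable Selection in Over-Dispersed Spatial Count Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictors behind a spatial count, such as firearm deaths, can change from place to place. Thakur, Zhao and Bandyopadhyay therefore select a predictor at a reference location when the level or a directional slope of its coefficient surface is nonzero there. This paper finds the limit of that task when sparsity is assumed only at the reference location and the Taylor remainders are kept.

We consider negative binomial counts at $N$ uniform sites in a disc, with $P$ independent standard Gaussian predictors. The surfaces have $L$-Lipschitz gradients, and the active effects are bounded in number and size. For $P=N^{a+o(1)}$ with $2/3<a\le1$, the smallest recoverable effect is asymptotically
$$
L\sqrt{\frac{4\pi}{\pi+2}\cdot\frac{a}{3a-2}\cdot\frac PN},
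$$
provided this value lies within the size bound. Below it, the worst-case error of every method tends to one. Above it, an explicit linear-time method is uniformly consistent. Consequently, effects of every fixed size can be selected in this model if and only if $P/N\to0$.

## 1 Introduction

A regression with constant coefficients cannot say which demographic factors matter in a particular county. Thakur, Zhao and Bandyopadhyay [17] address this problem for firearm fatalities. They expand each coefficient surface to first order around a reference county and apply the SCAD penalty [7] to the resulting $K=3P$ parameters. Their theory treats the expansion as exact and assumes that $\alpha=\sqrt{K/N}\to0$. It also requires a penalty level much larger than $K/\sqrt N$, which for bounded effects restricts it to $P=o(\sqrt N)$. In an ordinary sparse generalized linear model, $P$ can be exponentially large in a power of $N$ [8]. One might therefore expect every polynomial restriction on $P$ to be removable.

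Information-theoretic limits of global selection are known for linear regression [19] and nonparametric regression [4]. For globally sparse varying coefficient models, Klopp and Pensky [11] obtain minimax estimation rates, and Lee and Mammen [12] analyze penalized local linear smoothing. Brooks, Zhu and Lu [3] prove oracle properties for local selection in fixed dimension, and Dai and Kolar [5] develop pointwise inference in high dimensions. More recently, Huang et al. [10] prove consistent local selection for piecewise constant coefficients that are sparse on every piece. The closest work in motivation is that of Bodelet et al. [2]. They observe that the local approximation errors of $P$ varying coefficients accumulate at rate $\sqrt P$, and they control this accumulation by assuming sparsity throughout a neighborhood.

These results do not determine what is possible when sparsity holds only at the location under study. For independent Gaussian predictors and uniformly placed sites, we make three contributions.

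1. We prove a lower bound for all selectors, with an exact constant, in the range of $P$ given in the abstract. Its order is that of the quantity $\alpha$ in [17].
2. We construct a selector that attains the bound. It follows that $P/N\to0$ is necessary and sufficient for selecting effects of every fixed size.
3. We show that slopes cause this barrier. If every active predictor has a level bounded away from zero, the barrier moves to $P\asymp N^2/\log^2N$.

Section 2 explains the mechanism, and Section 3 defines the selector. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Motivation

This section is heuristic, and no proof relies on it. Put the reference location at the origin. An inactive surface has zero level and slope there, but it can reach $L|s|^2/2$ at a site $s$. Together, $P$ such surfaces can add a term to the log-mean with standard deviation
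$$
v(s)=L\sqrt P\,|s|^2/2 .
$$
This term dominates the count noise once $|s|\gg P^{-1/4}$. It cannot be learned while $|s|\ll\sqrt{P/N}$, because that disc contains far fewer than $P$ sites. The two radii separate when $P\gg N^{2/3}$.

Between these radii, a site carries information of order $s_x^2/v(s)^2$ about a horizontal slope. In the plane, every dyadic annulus then contributes the same amount, of order $N/P$. There are about $\log N$ annuli, and this logarithm offsets the $\log P$ cost of searching among the predictors. Three questions follow.

1. Can a method beat this calculation by partly learning the inactive surfaces?
2. How much information is lost because the response is a count?
3. Can one selector attain the limit whatever the inactive surfaces are?

## 3 Methods

### 3.1 Local Variable Selection

Rescale the fixed observation window to the unit disc $\mathcal S$. As in the first stage of [17], there is no random effect, and
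$$
Y_j\mid s_j,X_j\sim \mathrm{NB}(e^{\xi_j},\sigma),\qquad \xi_j=\sum_{k=1}^P\beta_k(s_j)X_{jk},\qquad j=1,\dots,N. \tag{1}
$$
Here $\mathrm{NB}(\mu,\sigma)$ has mean $\mu$ and variance $\mu+\sigma\mu^2$. The local effect of predictor $k$ and the active set are
$$
\eta_k=(\gamma_k,\delta_k,\tau_k)^\top=(\beta_k(0),\partial_x\beta_k(0),\partial_y\beta_k(0))^\top,\qquad \mathcal A=\{k:\eta_k\ne0\}.
$$

Write $J=\frac12+\frac1\pi$ and $\kappa=\sqrt{2/\pi}$. Our selector uses the annulus
$$
\mathcal D=\{r_0\le|s|\le r_1\},\qquad r_0=P^{-1/4}\log N,\qquad r_1=\frac{\sqrt{P/N}}{\log N}.
$$
For a tuning constant $b\in(0,1)$, transform the counts by
$$
T_j=\psi_b\!\left(\frac{\log(1+Y_j)}{v(s_j)}\right),\qquad \psi_b(z)=\min(z_+,1/b)-\kappa(1-z_+/b)_+ .
$$
With $s$ uniform on $\mathcal S$, define
$$
e(s)=\frac{\mathbf 1_{\mathcal D}(s)}{v(s)}(1,s_x,s_y)^\top,\quad H=N\,\mathbb E[ee^\top],\quad w=H^{-1/2}e,\quad S_k=\sum_{j}w(s_j)X_{jk}T_j. \tag{2}
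$$
For $\varepsilon\in(0,1)$, the selected set is
$$
\widehat{\mathcal A}=\Big\{k:\|S_k\|>(1+\varepsilon/2)\sqrt{2J\log P}\Big\}. \tag{3}
$$

### 3.2 Computational Details

When $r_0<r_1\le1$, integration in polar coordinates gives $H=\operatorname{diag}(V_0,V,V)$, where
$$
V=\frac{4N}{L^2P}\log\frac{r_1}{r_0},\qquad V_0=\frac{4N}{L^2P}(r_0^{-2}-r_1^{-2})\ge V. \tag{4}
$$
Computing (3) therefore takes $O(NP)$ arithmetic operations.

## 4 Theoretical Results

The positive constants $\sigma,L,B$ and the integer $P_0\ge1$ are fixed. Limits are taken as $N\to\infty$, with $P=P_N$.

**Assumption 4.1.** The triples $(s_j,X_j,Y_j)$ are independent and follow (1). The site $s_j$ is uniform on $\mathcal S$, and $X_j\sim\mathcal N(0,I_P)$ is independent of it.

**Assumption 4.2.** The surfaces belong to the class $\mathcal F(c)$ defined by the following conditions:

- every $\nabla\beta_k$ is $L$-Lipschitz on $\mathcal S$ in the Euclidean norm;
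- $|\mathcal A|\le P_0$;
- $c\le\|\eta_k\|\le B$ for every $k\in\mathcal A$.

**Assumption 4.3.** We have $\log P/\log N\to a\in(2/3,1]$, and
$$
c_N^*:=L\sqrt{\frac{2a}{J(3a-2)}\cdot\frac PN}\le B .
$$

A-4.1 is an infill design in which collinearity plays no role. A-4.2 imposes sparsity and a minimum signal at the reference location only. It also supplies the smoothness that justifies a first-order expansion. A-4.3 separates the two radii of Section 2 and implies $P=O(N)$. Together with (4), it gives
$$
J(c_N^*)^2V=(2+o(1))\log P. \tag{5}
$$

Define the minimax risk
$$
\mathcal R_N(c)=\inf_{\widetilde{\mathcal A}}\ \sup_{\beta\in\mathcal F(c)}\mathbb P_\beta(\widetilde{\mathcal A}\ne\mathcal A),
$$
where the infimum is over all selectors, including randomized ones.

**Theorem 4.1.** *Under A-4.1 to A-4.3, the following hold for every $\varepsilon\in(0,1)$.*

*(i) $\mathcal R_N((1-\varepsilon)c_N^*)\to1$. This remains true if it is known that exactly one predictor is active and that its effect is $(0,(1-\varepsilon)c_N^*,0)^\top$.*

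*(ii) For a sufficiently small $b=b(\varepsilon,\sigma)$, the selector (3) satisfies*
$$
\sup_{\beta\in\mathcal F((1+\varepsilon)c_N^*)}\mathbb P_\beta(\widehat{\mathcal A}\ne\mathcal A)\to0 .
$$

**Corollary 4.2.** *Assume A-4.1 and A-4.2, with an arbitrary sequence $P_N$. Then $\mathcal R_N(c_0)\to0$ for every fixed $c_0\in(0,B]$ if and only if $P/N\to0$.*

For the last result, let $\mathcal R^{\rm lev}_N(c)$ be the minimax risk over the subclass of $\mathcal F(c)$ in which $|\gamma_k|\ge c$ for every active $k$.

**Theorem 4.3.** *Assume A-4.1 and A-4.2, and let $P\to\infty$ and $0<c_N\le B$.*

*(i) Suppose $\liminf\log P/\log N>2/3$, and put $\tilde c_N=P^{1/4}\sqrt{\log P/N}$. Then $\mathcal R_N^{\rm lev}(c_N)$ tends to $0$ if $c_N/\tilde c_N\to\infty$, and to $1$ if $c_N/\tilde c_N\to0$.*

*(ii) Suppose $\limsup\log P/\log N<2/3$. Then the same two conclusions hold for $\mathcal R_N(c_N)$, with $\tilde c_N=(\log P/N)^{1/6}$.*

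Part (ii) is the classical rate for a derivative [16], with the usual multiplicity factor. It is included to show that the behavior changes at $a=2/3$.

The threshold $c_N^*$ does not depend on the over-dispersion $\sigma$. The constant $J$ is the Fisher information about $t$, at $t=0$, in the censored observation $(t+G)_+$ with $G\sim\mathcal N(0,1)$. It appears because, on the scale $v(s)$, a positive count reveals the log-mean and a zero count reveals only its sign.

## 5 Discussion

The condition $K/N\to0$ of [17] is exactly the feasibility condition for their selection target in our model. Their theorem concerns an exactly local linear mean and design rows of bounded norm, so neither result implies the other. Theorem 4.1 shows that no change of penalty, kernel or bandwidth can remove the polynomial dependence on $P$ once the Taylor remainders are restored.

The least favorable surfaces produce very large log-means away from the reference location. The lower bound is therefore a statement about what pointwise sparsity can guarantee. To go beyond it, one needs a further assumption, such as neighborhood sparsity [2] or a bound on the total variance of the log-mean.

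The upper bound uses independent Gaussian predictors and a known $L$. It is asymptotic: the annulus has positive area only when $P^3/N^2>\log^8N$. We do not claim that local SCAD attains the threshold. Correlated predictors, spatial random effects and the boundary case $a=2/3$ are not treated.

## Supplementary Material

Throughout, $G$ is standard normal with density $\phi$. Constants $C$ may depend on the fixed parameters, but not on $N$.

### Negative Binomial Estimates

**Lemma S1.** *Let $Y\sim\mathrm{NB}(e^\xi,\sigma)$, and let $\omega=(Y-e^\xi)/(1+\sigma e^\xi)$ be the score for $\xi$. Uniformly in $\xi$:*

*(a) $\mathbb E\omega=0$, $\mathbb E\omega^2\le1/\sigma$ and $|\omega|\le Y+1/\sigma$.*

*(b) $\mathbb E|\log(1+Y)-\xi_+|^4\le C$.*

*(c) There is a fixed distribution $\mathsf M$ with $\mathrm{KL}(\mathrm{NB}(e^\xi,\sigma)\,\|\,\mathsf M)\le C+2\log(2+|\xi|)$.*

*Proof.* Part (a) follows from the mean and variance of $Y$.

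For (b), put $D=\log(1+Y)-\xi_+$. Then $\mathbb Ee^D\le2$, and $D\ge0$ if $\xi\le0$. For $\xi>0$, represent $Y$ as Poisson with mean $e^\xi\Gamma$, where $\Gamma$ is gamma with shape $1/\sigma$ and mean one. We have $\mathbb E[(1+Y)^{-1}\mid\Gamma]\le(e^\xi\Gamma)^{-1}$. Jensen's inequality then gives $\mathbb Ee^{-tD}\le\mathbb E\Gamma^{-t}<\infty$ for $t=\frac12\min(1,1/\sigma)$.

For (c), let $\mathsf M$ mix the laws $\mathrm{NB}(e^z,\sigma)$, $z\in\mathbb Z$, with weights proportional to $(1+|z|)^{-2}$. The $z$-derivative of $\mathrm{KL}(\mathrm{NB}(e^\xi,\sigma)\|\mathrm{NB}(e^z,\sigma))$ is $(e^z-e^\xi)/(1+\sigma e^z)$. Its absolute value is at most $2/\sigma$ when $|z-\xi|\le1$. Now bound $\mathsf M$ below by its weighted component at $z=\lfloor\xi\rfloor$. ∎

### Proof of Theorem 4.1(i)

We first work with fixed sites and priors of the following form. An index $k^\star$ is uniform on a set of $M\to\infty$ candidate predictors. Its surface is a fixed function $f$, and the other candidates have zero surfaces. The non-candidate surfaces are random and independent of $k^\star$ and of the predictors.

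Let $U=(X_{jk^\star})_{j\le N}$, and let $W$ consist of the responses and the non-candidate predictors. Write $f_j=f(s_j)$, and let $\omega_j$ be the score at site $j$. Put
$$
\bar\omega_j=\mathbb E[\omega_j\mid U,W],\qquad \mathcal I=\tfrac12\sum_jf_j^2\,\bar\omega_j^2 .
$$

#### Step 1: a strong converse

Bounding mutual information by Fisher information is a known technique [1, 13]. The next lemma combines a truncated form of it with the converse argument of [18].

**Lemma S2.** *If $\mathbb E(\mathcal I-\lambda\log M)_+=o(\log M)$ for some $\lambda\in(0,1)$, then every estimator $\hat k$ satisfies $\mathbb P(\hat k=k^\star)\to0$.*

*Proof.* Let $\Lambda(u,W)$ be the density of the law of $(U,W)$ with respect to the product of its marginals. Let $\mathbb Q$ be the law under which $W$ has its usual marginal and is independent of the candidate columns $U^{(k)}$. Given $k^\star=k$, the data have density $\Lambda(U^{(k)},W)$ with respect to $\mathbb Q$. Hence, for every $t$,
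$$
\mathbb P(\hat k=k^\star)=\frac1M\sum_k\mathbb E_{\mathbb Q}\big[\Lambda(U^{(k)},W)\mathbf 1\{\hat k=k\}\big]\le\mathbb P(\log\Lambda(U,W)>t)+\frac{e^t}M. \tag{6}
$$

For fixed $W$, the function $\Lambda$ is positive and bounded. By Lemma S1(a), $\log\Lambda$ is Lipschitz in $u$. Differentiating under the prior integral gives $\frac12\|\nabla_u\log\Lambda(U,W)\|^2=\mathcal I$.

Fix $\lambda<\lambda_1<\lambda_2<1$, and put
$$
t_i=\lambda_i\log M,\qquad \rho(x)=\min\Big\{1,\frac{(x-t_1)_+}{t_2-t_1}\Big\},\qquad F=\Lambda\,\rho(\log\Lambda)^2.
$$
Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^N$. For bounded Lipschitz $\sqrt F$, Gross's inequality [9] states that
$$
\int F\log F\,d\mathsf g-\bar F\log\bar F\le2\int\|\nabla\sqrt F\|^2d\mathsf g,\qquad \bar F=\int F\,d\mathsf g .
$$
Here $\bar F\le1$ and $\rho^2\log\rho^2\ge-1$. Average over $W$, evaluating $\rho$ and $\rho'$ at $\log\Lambda(U,W)$. This gives
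$$
t_1\mathbb E\rho^2-1\le\mathbb E[(\rho+2\rho')^2\mathcal I]\le\lambda\log M\,\mathbb E\rho^2+o(\log M).
$$
The last step uses $\rho'=O(1/\log M)$ and $\mathbb E\mathcal I=O(\log M)$. Thus $\mathbb E\rho^2\to0$, and so $\mathbb P(\log\Lambda>t_2)\to0$. Apply (6) with $t=t_2$. ∎

#### Step 2: inactive surfaces act as noise

Fix a probability density $\varpi=h^4$, where $h$ is smooth, even and supported in $[-1,1]$. Its second moment $m_2$ can be made arbitrarily close to one. Under $\varpi$, the ratios $\varpi'/\varpi$ and $\varpi''/\varpi$ are centered. The first has a finite fourth moment and the second has a finite second moment. Both derivatives vanish wherever $\varpi$ does.

Each non-candidate surface will be a finite combination of fixed functions, with independent coefficients drawn from $\varpi$. Consider one such function $\varphi$, shared by $Q\to\infty$ predictors. Let $\theta\in\mathbb R^Q$ be its coefficients, with product density $\Pi$. Let $x_i\in\mathbb R^Q$ be the values of these predictors at site $i$.

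Suppose $\varphi$ is nonzero at $n_\varphi\le Q/2$ sites, and take a site $j$ with $\varphi(s_j)>0$. Write
$$
\xi_j=\tilde vZ+t,\qquad Z=\frac{x_j^\top\theta}{\sqrt{Qm_2}},\qquad\tilde v=\varphi(s_j)\sqrt{Qm_2}.
$$
Let $\mathcal G$ be generated by $U$, the non-candidate predictors, the prior coefficients other than $\theta$, and $(Y_i)_{i\ne j}$. The offset $t$ is $\mathcal G$-measurable.

**Lemma S3.** *Given $\mathcal G$, the variable $Z$ has a smooth, compactly supported density $p$. With $A=-p'(Z)/p(Z)$,*
$$
\tilde v\,\bar\omega_j=\mathbb E[A\mid U,W],\qquad\mathbb EA^4\le C,\qquad\mathbb E\Big(\int|p''|\Big)^2\le C.
$$
*In particular, $\mathbb E\bar\omega_j^2\le C/\tilde v^2$.*

*Proof.* Let $x^\perp$ be the component of $x_j$ orthogonal to the vectors $x_i$ at the other $n_\varphi-1$ sites. Put $d=\sqrt{Qm_2}\,x^\perp/\|x^\perp\|^2$. Since $\|x^\perp\|^2\sim\chi^2_{Q-n_\varphi+1}$, we have $\mathbb E\|d\|^4\le C$. Moving $\theta$ along $d$ changes $Z$ at unit speed and leaves every $\xi_i$ with $i\ne j$ unchanged.

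The posterior density $\Pi_{\mathcal G}$ of $\theta$ is therefore $\Pi$ times a smooth positive function that is constant along $d$. It is smooth and compactly supported, and so is its marginal $p$. Integrating by parts along $d$ against test functions of $Z$ gives, for almost every $z$,
$$
p^{(r)}(z)=p(z)\,\mathbb E\big[\partial_d^r\Pi(\theta)/\Pi(\theta)\mid\mathcal G,Z=z\big],\qquad r=1,2.
$$
With $A_l=(\varpi'/\varpi)(\theta_l)$ and $B_l=(\varpi''/\varpi)(\theta_l)$,
$$
\frac{\partial_d\Pi}{\Pi}=\sum_ld_lA_l,\qquad\frac{\partial_d^2\Pi}\Pi=\sum_ld_l^2B_l+\sum_{l\ne l'}d_ld_{l'}A_lA_{l'} .
$$
Unconditionally, $\theta$ is independent of $d$. The fourth moment of the first sum and the second moment of the second are thus at most $C\,\mathbb E\|d\|^4$. Jensen's inequality gives both moment bounds.

Finally, integration by parts in $z$ gives $\tilde v\,\mathbb E[\omega_j\mid\mathcal G,Y_j]=\mathbb E[A\mid\mathcal G,Y_j]$. Condition on $(U,W)$ to finish. ∎

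The next lemma identifies the constant. Its two-replica step follows the Gaussian projection argument of [6, 15], which we strengthen here to convergence of scores. Put $\psi(z)=z_+-\kappa\mathbf 1\{z\le0\}$, so that $\mathbb E\psi(G)^2=J$.

**Lemma S4.** *Suppose in addition that $n_\varphi\log N=o(Q)$, that $\max_i\mathbb E|\xi_i|\le N^C$, that $\tilde v\to\infty$, and that $t/\tilde v\to0$ in probability. Then*
$$
\mathbb E\big(\tilde v\,\bar\omega_j-\mathbb E[\psi(Z)\mid U,W]\big)^2\to0 .
$$

*Proof. Posterior draws are nearly orthogonal.* The quantity $\mathbb E\,\mathrm{KL}(\Pi_{\mathcal G}\|\Pi)$ is the conditional mutual information between $\theta$ and the responses at the other $n_\varphi-1$ sites. Replacing their marginal law by a product of copies of $\mathsf M$ can only increase the divergence. By Lemma S1(c),
$$
\mathbb E\,\mathrm{KL}(\Pi_{\mathcal G}\|\Pi)\le Cn_\varphi\log N=o(Q).
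$$

For fixed $\theta'\in[-1,1]^Q$, the variable $\theta^\top\theta'$ is sub-Gaussian under $\Pi$ with variance proxy $Q$. Hence $\mathbb E_\Pi\exp\{(\theta^\top\theta')^2/(4Q)\}\le\sqrt2$. Now let $\theta,\theta'$ be conditionally independent draws from $\Pi_{\mathcal G}$. The variational inequality for relative entropy yields
$$
\frac{\mathbb E(\theta^\top\theta')^2}{4Q}\le\mathbb E\,\mathrm{KL}(\Pi_{\mathcal G}\|\Pi)+\log\sqrt2=o(Q).
$$
Thus $\theta^\top\theta'/Q\to0$ in probability. Each draw has marginal law $\Pi$, so also $\|\theta\|^2/(Qm_2)\to1$ in probability.

*The score is asymptotically Gaussian.* The posterior does not involve $x_j$, so $(\theta,\theta')$ is independent of $x_j$. The characteristic function $\hat p$ of $p$ therefore satisfies
$$
\mathbb E\hat p(y)=\mathbb E\exp\Big(-\frac{y^2\|\theta\|^2}{2Qm_2}\Big)\to e^{-y^2/2},\qquad
\mathbb E|\hat p(y)|^2=\mathbb E\exp\Big(-\frac{y^2\|\theta-\theta'\|^2}{2Qm_2}\Big)\to e^{-y^2}.
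$$
It follows that $\mathbb E|\hat p(y)-e^{-y^2/2}|^2\to0$ for each $y$. Lemma S3 gives $\mathbb E|\hat p(y)|^2\le C\min(1,y^{-4})$. By dominated convergence and Plancherel's identity,
$$
\mathbb E\int\big\{(p-\phi)^2+(p'-\phi')^2\big\}\to0. \tag{7}
$$
Since $\phi'+z\phi=0$, for each fixed $z_0$ we obtain
$$
\mathbb E\big[|A-Z|\,\mathbf 1\{|Z|\le z_0\}\big]\le\mathbb E\int_{-z_0}^{z_0}|p'+zp|\,dz\to0 .
$$
Both $A$ and $Z$ have bounded fourth moments, so $A-Z\to0$ in $L^2$.

*Zero counts censor the score.* Put $\Delta(z)=z-\psi(z)=(z+\kappa)\mathbf 1\{z\le0\}$, and note that $\int\Delta\phi=0$. By (7) and the fourth moment bound, $\mathbb E|\int\Delta p|\to0$. Also $Z$ converges in law to $G$, and hence
$$
\mathbb P(Z\le0,\ Y_j>0)\le\mathbb E\big[\min(1,e^{\tilde vZ+t})\mathbf 1\{Z\le0\}\big]\to0 .
$$
Splitting according to whether $Y_j=0$ gives
$$
\mathbb E\big|\mathbb E[\Delta(Z)\mid\mathcal G,Y_j]\big|\le\mathbb E\Big|\int\Delta p\Big|+2\,\mathbb E\big[|\Delta(Z)|\mathbf 1\{Y_j>0\}\big]\to0 .
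$$
Bounded fourth moments upgrade this to $L^2$ convergence. Condition the identity $A=\psi(Z)+\Delta(Z)+(A-Z)$ on $(U,W)$ and use Lemma S3. ∎

#### Step 3: the least favorable surfaces

Put $c=(1-\varepsilon)c_N^*$ and $M=\lfloor\varepsilon P/3\rfloor$, and choose $m_2\ge1-\varepsilon/3$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals one on $|s|\le1$ and zero on $|s|\ge2$. Split the predictors into three groups.

*Candidates ($M$ predictors).* Take $f(s)=c\,s_x\chi(s/R)$ with $R=C_1c/L$. For a large fixed $C_1$, its Hessian has norm at most $L$.

*Main group ($Q=P-2M$ predictors).* Define $q$ by $q(0)=q'(0)=0$ and by $q''=1,-1,1,0$ on $(0,1),(1,3),(3,4),(4,\infty)$, respectively. Put
$$
\varphi_0(s)=Lr_1^2\,q(|s|/r_1),\qquad\beta_l=\theta_l\varphi_0 .
$$
The function $\varphi_0$ equals $L|s|^2/2$ for $|s|\le r_1$ and vanishes for $|s|\ge4r_1$. With $x=|s|/r_1$, its Hessian has eigenvalues $Lq''(x)$ and $Lq'(x)/x$ almost everywhere. Both lie in $[-L,L]$.

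*Auxiliary group ($M$ predictors).* Put $R'=\sqrt{M/(16N)}$. Since $R\asymp R'$, the disc $|s|\le2R$ is covered by a bounded number of discs of radius $R'$, with centers $z_1,z_2,\dots$ inside it. Put
$$
\varphi_i(s)=(\log N)^{-1/4}|s|^2\chi\big((s-z_i)/R'\big),\qquad\beta_l=\sum_{i\ge1}\theta_{li}\varphi_i .
$$
The Hessians of these surfaces are $O((\log N)^{-1/4})$.

For large $N$, every draw lies in $\mathcal F(c)$, with $\mathcal A=\{k^\star\}$ and $\eta_{k^\star}=(0,c,0)^\top$.

#### Step 4: summing over sites

Put $\ell_j=f_j^2/v(s_j)^2$. On $\mathcal D$ we have $f(s)=cs_x$ and $\ell_j\le C/(Nr_0^2)=O(N^{-1/2})$. With probability tending to one, the sites satisfy the following conditions.

1. $n_{\varphi_0}\le32P/\log^2N$, and $n_{\varphi_i}\le M/2$ for all $i\ge1$.
2. $\big|\sum_{s_j\in\mathcal D}\ell_j-c^2V\big|\le1$.
3. $\displaystyle\sum_{|s_j|\le P^{-1/4}}f_j^2+\sqrt{\log N}\sum_{|s_j|>P^{-1/4},\ s_j\notin\mathcal D}\ell_j\le(\log N)^{3/4}$.

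In condition 1, each count is binomial with mean at most half its bound. The sum in condition 2 has mean $c^2V$ and variance $O(N^{-1/2}\log N)$. In condition 3, the first sum has mean $O(c^2N/P)=O(1)$. The second has mean
$$
O\big(\log(r_0P^{1/4})+\log(2R/r_1)\big)=O(\log\log N).
$$
The three claims follow from Chebyshev's and Markov's inequalities.

It suffices to treat an arbitrary sequence of site configurations satisfying these conditions. For $|s_j|\le P^{-1/4}$, Lemma S1 gives $\mathbb E\bar\omega_j^2\le1/\sigma$. At every other site in the support of $f$, apply Lemma S3 to an auxiliary function whose covering disc contains the site. This gives $\mathbb E\bar\omega_j^2\le C\sqrt{\log N}/v(s_j)^2$. By condition 3, sites outside $\mathcal D$ contribute $o(\log N)$ to $\mathbb E\mathcal I$.

For $s_j\in\mathcal D$, use the main group. Then
$$
\tilde v^2=\frac{Qm_2}{P}v(s_j)^2\ge(1-\varepsilon)v(s_j)^2\to\infty,\qquad
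\frac{\mathbb Et^2}{\tilde v^2}\le C\ell_j+\frac C{\sqrt{\log N}}\to0 .
$$
Also $\max_i\mathbb E|\xi_i|\le C\sqrt P$. Lemma S4 thus applies along any sequence of such sites, and hence uniformly over them. Let $Z_j$ denote $Z$ at site $j$. Jensen's inequality gives
$$
2\mathcal I\le\frac1{1-\varepsilon}\,\mathbb E\Big[\sum_{s_j\in\mathcal D}\ell_j\psi(Z_j)^2\,\Big|\,U,W\Big]+E_N,\qquad\mathbb E|E_N|=o(\log N).
$$

Given $\theta$, the $Z_j$ are independent centered normal variables. Their common variance $\|\theta\|^2/(Qm_2)$ is bounded and tends to one in probability. Since $\sum_{\mathcal D}\ell_j^2\to0$, the inner sum equals $Jc^2V$ up to an $L^1$ error of $o(\log N)$. By (5),
$$
\mathbb E\big(\mathcal I-(1-\varepsilon)\log M\big)_+=o(\log M).
$$
Lemma S2 shows that the Bayes error tends to one. The minimax risk is at least the Bayes error. ∎

### Proof of Theorem 4.1(ii)

All estimates below are uniform over the class. Write $\beta_k(s)=(1,s_x,s_y)\eta_k+\mathrm{rem}_k(s)$, where $|\mathrm{rem}_k(s)|\le L|s|^2/2$. Given $s$, the log-mean has the law of $\nu G$, where $\nu=\|\beta(s)\|$. On $\mathcal D$ we have $v=v(s)\ge\frac L2\log^2N$, and so
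$$
\nu\le v+2B\sqrt{P_0}=(1+o(1))v .
$$

Let $m(\xi)=\mathbb E[T\mid s,\xi]$. As in [14], we use Stein's identity, which gives
$$
\mathbb E[X_kT\mid s]=g(s)\frac{\beta_k(s)}{v(s)},\qquad g(s)=v(s)\,\mathbb E\,m'(\nu G).
$$
Since $N\mathbb E[ww^\top]=I_3$, the Cauchy–Schwarz inequality yields
$$
\big\|\mathbb ES_k-N\mathbb E[g\,ww^\top]H^{1/2}\eta_k\big\|\le\sup_{\mathcal D}|g|\,\Big(N\,\mathbb E\big[\mathbf 1_{\mathcal D}\,\mathrm{rem}_k^2/v^2\big]\Big)^{1/2}. \tag{8}
$$

**Lemma S5.** *Given $\iota>0$, for sufficiently small fixed $b$ and all large $N$,*
$$
J-\iota\le g(s)\le C/b,\qquad\mathbb E[X_k^2T^2\mid s]\le J+\iota\qquad(s\in\mathcal D,\ k\le P).
$$

*Proof.* The function $\psi_b$ is $2/b$-Lipschitz and depends only on $z_+$. By Lemma S1(b),
$$
\mathbb E\big[(T-\psi_b(\xi/v))^2\mid s,\xi\big]\le C/(bv)^2. \tag{9}
$$
Since $m'(\xi)=\mathbb E[(T-\psi_b(\xi/v))\omega\mid s,\xi]$, it follows that $|g|\le C/b$.

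For the lower bound on $g$, it suffices to consider sequences of sites and surfaces along which either $\nu\to\infty$ or $\nu$ is bounded.

If $\nu\to\infty$, put $u=\nu/v$. Stein's identity and (9) give $g=\mathbb E\psi_b'(uG)+O(1/(b\nu))$, where
$$
\mathbb E\psi_b'(uG)=\mathbb P(0<uG<1/b)+\frac\kappa b\,\mathbb P(0<uG<b).
$$
This expression is continuous and decreasing in $u$, and $u\le1+o(1)$. Its value at $u=1$ tends to $\frac12+\kappa/\sqrt{2\pi}=J$ as $b\to0$.

If $\nu$ is bounded, put $\mu(\xi)=\mathbb E[\log(1+Y)\mid\xi]$. The variable $v(T+\kappa)$ lies between $0$ and $(1+\kappa/b)\log(1+Y)$. It equals the latter when $\log(1+Y)\le bv$. By Lemma S1,
$$
g=\mathbb E[v(T+\kappa)\omega\mid s]=(1+\kappa/b)\,\mathbb E\mu'(\nu G)+o(1).
$$
The derivative $\mu'(\xi)=\operatorname{Cov}(\log(1+Y),\omega\mid\xi)$ is positive, continuous and bounded. Moreover, $\mathbb E\mu'(xG)=\mathbb E[G\mu(xG)]/x\to\frac12$ as $x\to\infty$. Hence $\inf_{x\ge0}\mathbb E\mu'(xG)>0$, and $\liminf g\ge J$ when $b$ is small.

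For the second moment, note that $\xi'=\xi-\beta_k(s)X_k$ is independent of $X_k$ given $s$, and that $\beta_k(s)/v\to0$. By (9), $T-\psi_b(\xi'/v)\to0$ in $L^2$, and both terms are bounded. Let $u\le1+o(1)$ now denote the standard deviation of $\xi'/v$. Then
$$
\mathbb E[X_k^2T^2\mid s]=\mathbb E\psi_b(uG)^2+o(1)\le\frac{u^2}2+\frac2\pi\,\mathbb P(uG<b)+o(1).
$$
If $u\le\frac12$, the main term is at most $\frac18+\frac2\pi<J$. Otherwise it is at most $J+b+o(1)$. ∎

**Lemma S6.** *Suppose that $P\to\infty$, $N\mathbb E[ww^\top]=I_3$ and $\sup\|w\|\sqrt{\log P}\to0$. Suppose also that $|T|\le C$, and that $\mathbb E[X_k^2T^2\mid s]\le\Sigma$ wherever $w(s)\ne0$, for a constant $\Sigma>0$. Then $\mathbb E\|S_k-\mathbb ES_k\|^2\le3\Sigma$, and for every $\lambda>1$,*
$$
\mathbb P\Big(\max_k\|S_k-\mathbb ES_k\|>\lambda\sqrt{2\Sigma\log P}\Big)\to0 .
$$

*Proof.* The variance bound follows from independence. Fix $\lambda'\in(1,\lambda)$ and a unit vector $u$. Put $\zeta=u^\top w(s)X_kT$ and $t=\lambda'\sqrt{2\log P/\Sigma}$. Since $|t\zeta|\le o(1)|X_k|$,
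$$
N\log\mathbb Ee^{t(\zeta-\mathbb E\zeta)}\le\frac{Nt^2}2\,\mathbb E[\zeta^2e^{|t\zeta|}]\le\frac{t^2}2(\Sigma+o(1)).
$$
Thus $u^\top(S_k-\mathbb ES_k)$ exceeds $\lambda'\sqrt{2\Sigma\log P}$ with probability at most $P^{-\lambda'^2+o(1)}$. Take a union bound over $k$ and over a sufficiently fine fixed net of the unit sphere in $\mathbb R^3$. ∎

To finish the proof, choose $\iota$ so that
$$
\sqrt{1+\iota/J}<1+\varepsilon/2<(1+\varepsilon)(1-\iota/J),
$$
and take $b$ from Lemma S5. By (4), $\sup\|w\|\le C/(\sqrt Nr_0)=O(N^{-1/4})$. The right side of (8) is $O(r_1\sqrt{N/P})=o(1)$. Lemma S6 with $\Sigma=J+\iota$ then shows that, with probability tending to one, no inactive predictor is selected.

For active $k$, we have $N\mathbb E[g\,ww^\top]\succeq(J-\iota)I_3$ and $H\succeq VI_3$. By (5) and (8),
$$
\|\mathbb ES_k\|\ge\big\{(1+\varepsilon)(1-\iota/J)+o(1)\big\}\sqrt{2J\log P}.
$$
There are at most $P_0$ such indices, and their statistics have bounded variance. By Chebyshev's inequality, all of them are selected with probability tending to one. ∎

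### Proof of Corollary 4.2

The risk is nonincreasing in $c$. It is nondecreasing in $P$, because one can append independent Gaussian predictors with zero surfaces.

If $P/N\to0$, increase $P$ to $\max(P,\lceil N/\log N\rceil)$. Then $a=1$ and $c_N^*\to0$, so Theorem 4.1(ii) applies.

Otherwise, $P\ge\varrho N$ along a subsequence for some $\varrho>0$. We may take $\varrho$ small enough that $L\sqrt{2\varrho/J}<B$. Decrease $P$ to $\lfloor\varrho N\rfloor$. By Theorem 4.1(i), the risk tends to one along the subsequence for every $c_0<L\sqrt{2\varrho/J}$. ∎

### Proof of Theorem 4.3

*Upper bounds.* In (2), replace $v$ by $1$, $\mathcal D$ by $\{|s|\le r\}$, and $T$ by $\mathbf 1\{Y>0\}$. Take $r=P^{-1/4}$ in (i) and $r=(\log P/N)^{1/6}$ in (ii). Then
$$
H=\operatorname{diag}(Nr^2,Nr^4/4,Nr^4/4),\qquad\sup\|w\|\sqrt{\log P}\le\sqrt{5\log P/(Nr^2)}\to0 .
$$
In (i), the last limit holds because $c_N\le B$ and $c_N/\tilde c_N\to\infty$ force $\tilde c_N\to0$.

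In both cases $\nu$ is bounded on the window. The function $m(\xi)=1-(1+\sigma e^\xi)^{-1/\sigma}$ has a positive, bounded derivative, so $g$ lies between two positive constants. The right side of (8) is $O(\sqrt Nr^3)=O(\sqrt{\log P})$. Every active predictor satisfies
$$
\|H^{1/2}\eta_k\|\ge\tfrac12(c_N/\tilde c_N)\sqrt{\log P}.
$$
By Lemma S6 with $\Sigma=1$, thresholding $\|S_k\|$ at a large constant times $\sqrt{\log P}$ is uniformly consistent.

*Lower bound in (i).* Take $\lfloor P/2\rfloor$ candidates and $f=c_N\chi(\cdot/R)$, with $R=C_1\sqrt{c_N/L}$ and $C_1$ large. Let the remaining predictors form the main group of Step 3, with $r_1$ replaced by $2R$. The mean of $n_{\varphi_0}$ is $O(Nc_N)=o(P)$, so Lemma S3 applies with probability tending to one. Given such sites, Lemmas S1 and S3 yield
$$
\mathbb E\mathcal I\le Cc_N^2\sum_j\min\{1,v(s_j)^{-2}\}.
$$
The right side has mean $O(c_N^2N/\sqrt P)=o(\log P)$ over the sites. Markov's inequality and Lemma S2 complete the argument.

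*Lower bound in (ii).* Let all predictors be candidates, with $f$ as in Step 3 and $c=c_N$. Given the sites, $\mathbb E\mathcal I\le\sum_jf_j^2/(2\sigma)$. This bound has mean $O(Nc_N^6)=o(\log P)$, and the same conclusion follows. ∎
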